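# Progressive Hedging with a Small Fixed Penalty Computes the Lagrangian Dual Value in Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what progressive hedging (PH) computes when it is applied directly to a stochastic mixed-integer program and fails to converge. For every fixed penalty below an instance-dependent threshold, the average of the first $N$ iterates solves the convexified problem with error $O(1/N)$. The average cost therefore tends to the exact Lagrangian dual value, although the Lagrangian bounds fail to do so whenever there is a duality gap. For an arbitrary penalty, we show that the multipliers are bounded and give a sharp estimate of the loss in the bounds. For binary first-stage decisions, we give a sharp threshold below which PH stops if and only if there is no duality gap, in which case it stops at a global optimum.

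## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) models decisions, some of them discrete, that are taken before and after uncertain data are observed. Scenario decomposition gives each scenario its own copy of the first-stage decision and uses prices to bring the copies into agreement. Progressive hedging (PH) is a widely used method of this kind. With integer variables it may cycle indefinitely, which is normally regarded as a failure. In this paper, we show that for small penalties the cycle solves a well-known relaxation exactly.

Let $\mathcal S$ be a finite set of scenarios with probabilities $p_s>0$. Scenario $s$ has first-stage variables $x_s\in\mathbb R^n$ and second-stage variables $y_s$, constrained to lie in a bounded mixed-integer linear set $K_s$. Write $v=(x_s,y_s)_{s\in\mathcal S}$ and $K=\prod_sK_s$, and define
$$f(v):=\sum_sp_s(c^\top x_s+q_s^\top y_s),\qquad Ex:=\sum_sp_sx_s,\qquad g(v):=(x_s-Ex)_{s\in\mathcal S}.$$
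The SMIP is
$$\zeta^{SMIP}:=\min\{f(v): v\in K,\ g(v)=0\}.\tag{1}$$

We use the inner product $\langle a,b\rangle=\sum_sp_sa_s^\top b_s$ and its norm $\|\cdot\|$, and we identify $z\in\mathbb R^n$ with $(z,\dots,z)$. Multipliers for the nonanticipativity constraint $g(v)=0$ lie in $\mathcal W:=\{\omega:E\omega=0\}$. The Lagrangian and the dual function are
$$\ell(v,\omega):=f(v)+\langle\omega,g(v)\rangle,\qquad \phi(\omega):=\min_{v\in K}\ell(v,\omega).$$
The Lagrangian dual value $\zeta^{LD}:=\max_{\omega\in\mathcal W}\phi(\omega)$ is the bound used in dual decomposition [5]. It is also the value of the convexified problem
$$\zeta^{LD}=\min\{f(v):v\in\operatorname{conv}(K),\ g(v)=0\},\tag{2}$$
which we assume throughout to be feasible.

PH converges when the sets $K_s$ are convex [16]. On (1) it is used as a heuristic [13], often with rules for detecting cycles and fixing variables [18]. Gade et al. [7] showed that its multipliers $\omega^k$ give valid bounds $\phi(\omega^k)$. Boland et al. [4] observed that these bounds stall below $\zeta^{LD}$ or cycle, and that they deteriorate as the penalty $\rho$ grows. They therefore introduced FW-PH, which applies PH to inner approximations of the sets $\operatorname{conv}(K_s)$ and whose bounds converge to $\zeta^{LD}$. Later guarantees also change the algorithm. Atakan and Sen [1] embed PH in branch-and-bound, and Christiansen et al. [6] study convergence of a modified PH to feasible points. A recent account of methods for computing $\zeta^{LD}$ is given in [11].

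The comparison in [4] suggests a question: *when unmodified PH cycles, what is it computing?* Our main result is that it solves the same problem as FW-PH. There is a threshold $\rho_0>0$ such that, for every fixed $\rho<\rho_0$ and every initial multiplier, the averaged iterates approach the optimal set of (2) at rate $O(1/N)$. No error proportional to $\rho$ remains. The result allows integer and continuous variables in both stages, and it requires neither relatively complete recourse nor uniqueness of primal or dual solutions. It also identifies the variables that cycle and shows that the suboptimal bounds are unavoidable. To our knowledge, these are the first global optimality guarantees for unmodified PH on general SMIPs.

The closest analyses concern the dual subgradient method. Its primal averages are optimal in the limit for diminishing steps [12], and optimal up to $O(\rho)$ for a constant step $\rho$ [14]. Supittayapornpong, Huang and Neely [17] treat nonconvex decision sets. For a polyhedral dual function with a unique maximizer, they obtain error $O(\rho+1/N)$ after a transient, and our Lemma 2 adapts their drift argument. Bounded regret has been proved for primal-dual matching policies under a nondegeneracy condition [19]. Our main additional step, Lemma 3, removes the $O(\rho)$ term without such a condition and in the presence of the proximal term.

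We also use the counting argument for the perceptron [15] and the idea of the perceptron cycling theorem [3]. Proposition 6 is an isolation argument in the style of [2]. For rank-constrained problems, Grussler and Giselsson [9] related the local convergence and the fixed points of Douglas–Rachford splitting at small penalties to the tightness of a convex relaxation.

Section 2 states the algorithm and analyzes it for an arbitrary penalty. Section 3 treats small penalties. Section 4 gives examples that show the limits of the results, and Section 5 concludes.

## 2 Progressive Hedging on Mixed-Integer Sets

We study Algorithm 1 of [4], applied to the sets $K_s$.

> **Algorithm 1** (PH applied to problem (1)). Input: $\omega^0\in\mathcal W$ and $\rho>0$.
>
> 1. Choose $v^0\in\arg\min_{v\in K}\ell(v,\omega^0)$. Set $z^0=Ex^0$ and $\omega^1=\omega^0+\rho g(v^0)$.
> 2. For $k=1,2,\dots$, choose
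> $$v^k\in\arg\min_{v\in K}\Big\{\ell(v,\omega^k)+\tfrac\rho2\|x-z^{k-1}\|^2\Big\},\tag{3}$$
> and set $z^k=Ex^k$ and $\omega^{k+1}=\omega^k+\rho g(v^k)$.

Since $\omega^k\in\mathcal W$, problem (3) separates by scenario. Ties may be broken arbitrarily. We say that PH *stops* at iteration $k$ if $x_s^k=z^{k-1}$ for all $s$, but in the analysis we let the iteration continue forever. The running averages are
$$\bar v^N:=\frac1N\sum_{k=1}^Nv^k,\qquad \bar\phi^N:=\frac1N\sum_{k=1}^N\phi(\omega^k).$$
Constants in $O(1/N)$ may depend on the instance and the run, but not on $N$.

Let $D>0$ bound the Euclidean diameter of $\bigcup_s\operatorname{Proj}_x(K_s)$. For a binary first stage, one may take $D=\sqrt n$. For $v,v'\in\operatorname{conv}(K)$ we have
$$\|x-x'\|\le D,\qquad \|g(v)\|\le\|x-Ex'\|\le D.\tag{4}$$

Fixing all integer variables splits $K$ into finitely many polytopes, which we call *pieces*. Let $V$ be the finite set of all their vertices. Problem (2) is then the linear program
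$$\min\Big\{\sum_{v\in V}\lambda_vf(v):\ \sum_{v\in V}\lambda_vg(v)=0,\ \sum_{v\in V}\lambda_v=1,\ \lambda\ge0\Big\},\tag{5}$$
whose optimal multipliers form the nonempty polyhedron
$$\Omega:=\{\omega\in\mathcal W:\ \ell(v,\omega)\ge\zeta^{LD}\ \text{for all }v\in V\}.$$
Hoffman's theorem [10] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Hence there is $\mu\in(0,D]$ such that
$$\zeta^{LD}-\phi(\omega)\ge\mu\operatorname{dist}(\omega,\Omega)\qquad\text{for all }\omega\in\mathcal W.\tag{6}$$
We write $d_k:=\operatorname{dist}(\omega^k,\Omega)$.

### 2.1 Estimates for one iteration

For each $k\ge1$, express $v^k=\sum_v\lambda^k_vv$ as a convex combination of vertices of the piece that contains it. We call $v$ *active* at iteration $k$ if $\lambda_v^k>0$.

**Lemma 1.** *For every $k\ge1$ and every active vertex $v$,*
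$$\ell(v^k,\omega^k)+\tfrac\rho2\|g(v^k)\|^2\le\phi(\omega^k)+\tfrac12\rho D^2,\tag{7}$$
$$\ell(v,\omega^k)+\tfrac\rho2\|g(v)\|^2\le\phi(\omega^k)+\rho D^2.\tag{8}$$

*Proof.* Let $\Psi$ be the objective of (3). Comparison with a minimizer of $\ell(\cdot,\omega^k)$ gives $\Psi(v^k)\le\phi(\omega^k)+\rho D^2/2$, and (7) follows from (4).

Since $v^k$ minimizes the convex function $\Psi$ over its piece, the derivative of $\Psi$ at $v^k$ in the direction $v-v^k$ is nonnegative for every vertex $v$ of that piece. The $\lambda^k$-average of these derivatives is zero, so the derivative vanishes for each active $v$. As $\Psi$ is quadratic, $\Psi(v)=\Psi(v^k)+\frac\rho2\|x-x^k\|^2$. Now (4) gives (8). ∎

Expanding the multiplier update gives, for every $\omega\in\mathcal W$,
$$\frac{\|\omega^{k+1}-\omega\|^2-\|\omega^k-\omega\|^2}{2\rho}=\ell(v^k,\omega^k)-\ell(v^k,\omega)+\frac\rho2\|g(v^k)\|^2.\tag{9}$$

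**Lemma 2.** *For every $k\ge1$,*
$$d_{k+1}\le\max\{\rho D^2/\mu,\ d_k-\rho\mu/2\}.$$
*In particular, $d_k\le\rho D^2/\mu$ for all $k\ge1+2d_1/(\rho\mu)$.*

*Proof.* Apply (9) with $\omega$ the point of $\Omega$ nearest to $\omega^k$. Using (7), (6) and $\ell(v^k,\omega)\ge\zeta^{LD}$, we obtain
$$d_{k+1}^2\le d_k^2-2\rho\mu d_k+\rho^2D^2.$$
Put $R=\rho D^2/\mu$, so that $R\ge\rho D\ge\rho\mu$. The right-hand side is convex in $d_k$ and is at most $R^2$ at $d_k=0$ and at $d_k=R$. Thus $d_k\le R$ implies $d_{k+1}\le R$. If $d_k>R$, the right-hand side is at most $d_k^2-\rho\mu d_k\le(d_k-\rho\mu/2)^2$. ∎

### 2.2 Behavior of PH for an arbitrary penalty

The set $\Omega$ may be unbounded, so Lemma 2 alone does not bound the multipliers. The next result does so, and it brackets $\zeta^{LD}$ between the average bound and the average cost.

**Proposition 1.** *For every $\rho>0$, the following hold.*

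1. *The sequence $\{\omega^k\}$ is bounded, and $\|g(\bar v^N)\|=O(1/N)$.*
2. *We have $\bar\phi^N\le\zeta^{LD}\le f(\bar v^N)+O(1/N)$ and*
$$f(\bar v^N)-\bar\phi^N\le\frac{\rho D^2}2+\frac{\|\omega^1\|^2}{2\rho N}.\tag{10}$$
3. *Suppose that the first stage is pure integer, the $p_s$ are rational, and $v^k$ is chosen as a function of $(z^{k-1},\omega^k)$. Then the iterates are eventually periodic.*

*Proof.* The recession cone of $\Omega$ is $C=\{h\in\mathcal W:\langle h,g(v)\rangle\ge0\text{ for all }v\in V\}$. Let $P$ be the orthogonal projection onto its span. Since $\Omega$ is the sum of a polytope and $C$, Lemma 2 shows that $\omega^k-P\omega^k$ is bounded.

Fix $h$ in the relative interior of $C$, and let $V^+=\{v\in V:\langle h,g(v)\rangle>0\}$. Choose $\eta>0$ with $\langle h,g(v)\rangle\ge\eta$ on $V^+$. For $v\in V\setminus V^+$, the linear function $\langle\cdot,g(v)\rangle$ is nonnegative on $C$ and vanishes at a relative interior point, so $Pg(v)=0$. For every active $v$, inequality (8) bounds
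$$\langle P\omega^k,g(v)\rangle=\ell(v,\omega^k)-f(v)-\langle\omega^k-P\omega^k,g(v)\rangle$$
from above, uniformly in $k$. With $m_k=\sum_{v\in V^+}\lambda_v^k$, there is therefore a constant $\theta\ge0$ such that
$$\|P\omega^{k+1}\|^2\le\|P\omega^k\|^2+\theta m_k,\qquad\langle h,\omega^{k+1}\rangle\ge\langle h,\omega^k\rangle+\rho\eta m_k.$$
Writing $T_N=\sum_{k=1}^Nm_k$, we find
$$\langle h,\omega^1\rangle+\rho\eta T_N\le\langle h,P\omega^{N+1}\rangle\le\|h\|\big(\|\omega^1\|^2+\theta T_N\big)^{1/2}.$$
Hence $T_N$ is bounded, and so is $P\omega^k$. Since $g(\bar v^N)=(\omega^{N+1}-\omega^1)/(\rho N)$, part 1 follows.

Weak duality gives $\bar\phi^N\le\zeta^{LD}$. For any fixed $\omega\in\Omega$, part 1 gives $\zeta^{LD}\le\ell(\bar v^N,\omega)=f(\bar v^N)+O(1/N)$. Summing (9) with $\omega=0$ and using (7) gives (10).

Under the assumptions of part 3, $z^k$ takes finitely many values and $(\omega^k-\omega^0)/\rho$ lies in a fixed lattice. By part 1, some state $(z^{k-1},\omega^k)$ recurs. ∎

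In particular, the bounds of [7] fall short of $\zeta^{LD}$ by at most $\rho D^2/2$ in the long-run average. Examples 1 and 2 show that this constant is sharp for the cost and for the bound separately.

## 3 PH with a Small Penalty

### 3.1 Exactness of the averages

Fix $\omega^\circ$ in the relative interior of $\Omega$, and define the *reduced cost*
$$r(v):=\ell(v,\omega^\circ)-\zeta^{LD}.$$
This function is affine, and it is nonnegative on $\operatorname{conv}(K)$. Set
$$\delta:=\min\{r(v):v\in V,\ r(v)>0\},\qquad\rho_0:=\frac{\delta\mu}{D^3},\tag{11}$$
with $\delta=\rho_0=\infty$ if $r$ vanishes on $V$.

We want to show that $\sum_kr(v^k)$ is finite. The quantity $\|\omega^k-\omega^\circ\|^2$ cannot serve as a decreasing potential, because the multipliers keep oscillating. However, vertices of zero reduced cost move the multipliers only in directions orthogonal to $\Omega$. We therefore let $\Pi$ be the orthogonal projection onto the span of $\Omega-\omega^\circ$, and we track only
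$$a^k:=\Pi(\omega^k-\omega^\circ).$$

**Lemma 3.** *If $v\in V$ and $r(v)=0$, then $\ell(v,\cdot)=\zeta^{LD}$ on $\Omega$ and $\Pi g(v)=0$. If $\rho\le\bar\rho<\rho_0$ and $d_k\le\bar\rho D^2/\mu$, then*
$$\|a^{k+1}\|^2\le\|a^k\|^2-2\rho\,(1-\bar\rho/\rho_0)\,r(v^k).\tag{12}$$

*Proof.* If $r(v)=0$, the affine function $\ell(v,\cdot)-\zeta^{LD}$ is nonnegative on $\Omega$ and vanishes at a relative interior point. It therefore vanishes on $\Omega$, which gives $\Pi g(v)=0$.

We claim that every active vertex satisfies
$$\langle a^k,\Pi g(v)\rangle+\tfrac\rho2\|\Pi g(v)\|^2\le-(1-\bar\rho/\rho_0)\,r(v).\tag{13}$$
If $r(v)=0$, both sides are zero. Otherwise $r(v)\ge\delta$. Let $b^k=\omega^k-\omega^\circ-a^k$. Its norm is the distance from $\omega^k$ to the affine hull of $\Omega$, so $\|b^k\|\le d_k$. Moreover,
$$\langle a^k,\Pi g(v)\rangle=\langle a^k,g(v)\rangle=\ell(v,\omega^k)-\zeta^{LD}-r(v)-\langle b^k,g(v)\rangle.$$
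By (8), (4) and (6), the left-hand side of (13) is at most
$$\phi(\omega^k)-\zeta^{LD}+\rho D^2+Dd_k-r(v)\ \le\ (D-\mu)d_k+\bar\rho D^2-r(v)\ \le\ \frac{\bar\rho D^3}\mu-r(v).$$
Since $\bar\rho D^3/\mu=(\bar\rho/\rho_0)\delta\le(\bar\rho/\rho_0)r(v)$, the claim follows.

The left-hand side of (13) is convex in $v$ and the right-hand side is affine, so (13) also holds at $v^k$. As $a^{k+1}=a^k+\rho\Pi g(v^k)$, this is (12). ∎

We can now prove the main result.

**Proposition 2.** *Let $0<\rho<\rho_0$. For every $\omega^0\in\mathcal W$, we have $\sum_kr(v^k)<\infty$ and*
$$|f(\bar v^N)-\zeta^{LD}|=O(1/N).$$
*The distance from $\bar v^N$ to the optimal set of (2) is also $O(1/N)$. If the iterates are eventually periodic, then their average over one period is an optimal solution of (2).*

*Proof.* By Lemma 2, inequality (12) holds with $\bar\rho=\rho$ for all large $k$. Summing it gives $\sum_kr(v^k)<\infty$. By the definition of $r$,
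$$N\big(f(\bar v^N)-\zeta^{LD}\big)=\sum_{k=1}^Nr(v^k)-\frac1\rho\langle\omega^\circ,\omega^{N+1}-\omega^1\rangle,$$
and the right-hand side is bounded by Proposition 1.

The optimal set of (2) is the polyhedron $\{v\in\operatorname{conv}(K):g(v)=0,\ f(v)\le\zeta^{LD}\}$. The point $\bar v^N$ lies in $\operatorname{conv}(K)$ and violates the other constraints by $O(1/N)$, so Hoffman's theorem gives the distance estimate. In the periodic case, $\bar v^N$ tends to the average over one period, which must therefore be optimal. ∎

Thus the convex combinations that FW-PH finds by solving quadratic programs appear in PH as visiting frequencies.

### 3.2 Convergence and cycling

Proposition 2 also constrains the individual iterates.

**Proposition 3.** *Let $0<\rho<\rho_0$.*

1. *If a binary variable of either stage has the same value, $0$ or $1$, in all optimal solutions of (2), then it has that value in $v^k$ for all large $k$. If it is fractional in all optimal solutions, then it changes value infinitely often.*
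2. *If $\zeta^{LD}<\zeta^{SMIP}$, then there is $\gamma>0$, independent of $\rho$ and $\omega^0$, such that*
$$\liminf_{k\to\infty}\|g(v^k)\|\ge\gamma,\qquad\limsup_{N\to\infty}\bar\phi^N\le\zeta^{LD}-\frac{\rho\gamma^2}2.$$
3. *If $\zeta^{LD}=\zeta^{SMIP}$, all integer variables are binary, and (2) has a unique solution $v^*$, then $v^*$ solves (1) and $v^k\to v^*$.*

*Proof.* By the Goldman–Tucker theorem [8], problem (5) has an optimal pair $(\lambda^*,\omega^*)$ with $\lambda^*_v>0$ whenever $\ell(v,\omega^*)=\zeta^{LD}$. By Lemma 3, this includes every vertex with $r(v)=0$. Consequently, a binary variable with the same integer value in all optimal solutions has that value at all such vertices. For large $k$ we have $r(v^k)<\delta$, so some active vertex has zero reduced cost. It lies in the same piece as $v^k$ and hence has the same integer components. This proves the first assertion of part 1. The second holds because all limit points of $\bar v^N$ are optimal.

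For part 2, let $\gamma$ be the minimum of $\|g(v)\|$ over the nonempty compact set $\{v\in K:r(v)=0\}$. A point of this set with $g(v)=0$ would be feasible for (1) with cost $\zeta^{LD}$, so $\gamma>0$. All limit points of $v^k$ lie in this set, which gives the first inequality. By (9),
$$\phi(\omega^k)\le\ell(v^k,\omega^k)=\zeta^{LD}+r(v^k)-\frac\rho2\|g(v^k)\|^2+\frac{\|\omega^{k+1}-\omega^\circ\|^2-\|\omega^k-\omega^\circ\|^2}{2\rho}.$$
Averaging over $k$ gives the second.

In part 3, every solution of (1) solves (2), so $v^*$ solves (1). By part 1, $v^k$ eventually lies in the piece containing $v^*$. From then on, Algorithm 1 is PH applied to the linear program obtained by restricting (1) to that piece. For a feasible problem whose scenario sets are polytopes, every limit point of PH is optimal, from any starting point ([16, Theorem 5.1]; see also [4, Proposition 1]). The only optimal point here is $v^*$. ∎

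Problem (2) has a unique solution for almost every $(c,q)$. For generic mixed-binary problems, therefore, PH with a small penalty converges exactly when there is no duality gap. When there is a gap, Propositions 1 and 3 show that the average loss in the bounds is of exact order $\rho$ as $\rho\to0$. The loss can be removed by decreasing the penalty during the run.

**Proposition 4.** *Suppose that iteration $k$ uses a penalty $\rho_k>0$ in both (3) and the multiplier update, where $\rho_k\to0$ and $\sum_k\rho_k=\infty$. Then $\omega^k$ converges to a point of $\Omega$, and $\phi(\omega^k)\to\zeta^{LD}$.*

*Proof.* The one-step inequalities of Lemmas 2 and 3 hold with $\rho=\rho_k$. Fix $\bar\rho\in(0,\rho_0)$. For large $k$ we have $\rho_k\le\bar\rho$, and so
$$d_{k+1}\le\max\{\bar\rho D^2/\mu,\ d_k-\rho_k\mu/2\}.$$
Since $\sum_k\rho_k=\infty$, eventually $d_k\le\bar\rho D^2/\mu$. As $\bar\rho$ is arbitrary, $d_k\to0$.

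Inequality (12) now gives $\sum_k\rho_kr(v^k)<\infty$. The active vertices with positive reduced cost have total weight at most $r(v^k)/\delta$, so $\|a^{k+1}-a^k\|\le\rho_kD\,r(v^k)/\delta$. Thus $a^k$ converges. Since $\|\omega^k-\omega^\circ-a^k\|\le d_k$, so does $\omega^k$, and its limit lies in $\Omega$. ∎

### 3.3 Binary first-stage decisions

The threshold (11) may be very small when there are many scenarios. For a binary first stage, stopping is governed by a threshold that depends only on the convexified expected cost. In this subsection, we assume that $\operatorname{Proj}_x(K_s)\subseteq\{0,1\}^n$ for all $s$ and that (1) is feasible. The second stage is arbitrary. Define
$$G(z):=\min\{f(v):v\in\operatorname{conv}(K),\ x_s=z\text{ for all }s\},$$
with $G(z)=\infty$ if there is no such $v$, and let $U$ be the set of binary points at which $G$ is finite. Binary points are extreme in the cube. Hence, for $u\in U$, the minimum defining $G(u)$ is attained in $K$, and $G(u)$ is the true expected cost of $u$.

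Let $\kappa(u)$ be the supremum of the real numbers $t$ such that
$$G(z)\ge G(u)+t\|z-u\|_1\qquad\text{for all }z,\tag{14}$$
and call $\kappa:=\max_{u\in U}\kappa(u)$ the *margin* of the instance. There is no duality gap if and only if $\kappa\ge0$. We will use the fact that $\|z-u\|_1$ is an affine function of $z\in[0,1]^n$ when $u$ is binary.

**Proposition 5.** *Let $0<\rho<2|\kappa|$. For every $\omega^0\in\mathcal W$, PH stops if and only if $\zeta^{LD}=\zeta^{SMIP}$. When it stops, it does so at the unique optimal first-stage decision.*

*Proof.* Suppose that PH stops at iteration $k$ at a point $u'$. Since $x$ is binary on $K$, optimality in (3) gives
$$G(u')\le\ell(v,\omega^k)+\tfrac\rho2\|x-u'\|^2=\ell(v,\omega^k)+\tfrac\rho2\|Ex-u'\|_1\qquad\text{for all }v\in K.$$
The last expression is affine on $\operatorname{conv}(K)$, so it is at least $G(u')$ there too. Restricting to $g(v)=0$ shows that
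$$\kappa(u')\ge-\rho/2.\tag{15}$$
If there is a duality gap, then $\kappa<-\rho/2$, and PH cannot stop.

Otherwise $\kappa>\rho/2$. Choose $u\in U$ and $t>\rho/2$ satisfying (14). Then $u$ is the unique optimal decision. Every other $u'\in U$ has $\kappa(u')\le-t$, so by (15) PH can stop only at $u$.

Apply linear programming duality to (2) with the affine objective $f(v)-t\|Ex-u\|_1$. This gives $\omega^*\in\mathcal W$ such that
$$\ell(v,\omega^*)\ge G(u)+t\|Ex-u\|_1\qquad\text{for all }v\in K.$$
Comparing $v^k$ in (3) with an optimal solution of (1), and using (4), we also have
$$\ell(v^k,\omega^k)+\tfrac\rho2\|g(v^k)\|^2\le G(u)+\tfrac\rho2\|z^{k-1}-u\|_2^2\le G(u)+\tfrac\rho2\|z^{k-1}-u\|_1.$$
Substituting both inequalities into (9) with $\omega=\omega^*$ and summing over $k$ yields
$$\sum_{k\ge1}\|z^k-u\|_1\le B:=\frac{\|\omega^1-\omega^*\|^2+\rho^2n}{\rho\,(2t-\rho)}.$$
Each nonzero term is at least $p_{\min}:=\min_sp_s$, and $z^k=u$ forces $x_s^k=u$ for all $s$. Two consecutive terms therefore vanish, and PH stops, within $2B/p_{\min}+2$ iterations. ∎

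Example 1 shows that the constant $2$ cannot be increased. The next result shows that the margin is rarely small, whatever the number of scenarios.

**Proposition 6.** *Fix all data except $c$, and let the components of $c$ be independent with densities bounded by $\Phi$. Then the conclusion of Proposition 5 holds with probability at least $1-2n\rho\Phi$.*

*Proof.* For $\tau\in\mathbb R^n$, let $A(\tau)$ be the closed set of vectors $c$ for which some $u\in U$ satisfies
$$G(z)\ge G(u)+\sum_j\tau_j|z_j-u_j|\qquad\text{for all }z\in[0,1]^n.$$
Fix $i$, and fix $c_j$ and $\tau_j$ for $j\ne i$. Consider the left-hand side minus the right-hand side. It depends on $(c_i,\tau_i)$ only through $(c_i-\tau_i)z_i$ if $u_i=0$, and only through $-(c_i+\tau_i)(1-z_i)$ if $u_i=1$. The corresponding section of $A(\tau)$ thus has the form
$$\{c_i\ge\alpha+\tau_i\}\cup\{c_i\le\beta-\tau_i\},$$
where $\alpha,\beta\in[-\infty,\infty]$ do not depend on $\tau_i$.

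Raising $\tau_i$ from $-t$ to $t$ removes a set of length at most $4t$ from each section, and so lowers the probability of $A(\tau)$ by at most $4t\Phi$. Doing this for each $i$ in turn gives $\Pr(-t\le\kappa<t)\le4nt\Phi$. Letting $t$ decrease to $\rho/2$ gives $\Pr(|\kappa|\le\rho/2)\le2n\rho\Phi$. ∎

## 4 Examples

The first two examples have one binary variable, scenario costs $q_sx$, penalty $\rho=1$ and $\omega^0=0$. Put $w_s^k=q_s+\omega_s^k$. At iteration $k\ge1$, scenario $s$ chooses $1$ if $w_s^k$ is below the cutoff $z^{k-1}-\frac12$, and $0$ if it is above. In both examples we fix $b\in(0,\frac12)$ and then take $p>0$ sufficiently small. Taking $n$ independent copies and scaling the costs extends them to every $n$ and $\rho$, with $D^2=n$.

**Example 1 (error in the cost).** Take probabilities $(1-p,p)$ and $q=(-p,\ b/p+1-p)$. The expected cost is $bx$, so $\zeta^{LD}=0$ and $\kappa=b$. Initially $x^0=(1,0)$.

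While this pattern persists, the cutoff is $\frac12-p$ and $w_2$ falls by $1-p$ per iteration. Up to and including the iteration at which scenario 2 switches, we have $w_2\ge-\frac12$. Since $(1-p)w_1+pw_2=b$, it follows that
$$w_1\le\frac{b+p/2}{1-p}<\frac12-p.$$
Scenario 1 therefore keeps the value $1$. After the switch the cutoff rises to $\frac12$, and PH stops at the suboptimal point $1$, with cost $b$. As $b\to\frac12$, the error approaches $\rho D^2/2$ and $\rho/\kappa$ approaches $2$.

**Example 2 (error in the bound).** Take probabilities $(1-2p,p,p)$ and $q=(p,-b/p,1/p)$. Then $\zeta^{LD}=0$ and $x^0=(0,1,0)$. While this pattern persists, the cutoff is $p-\frac12$ and
$$w^k=\big(-(k-1)p,\ \ -b/p+k(1-p),\ \ 1/p-kp\big).$$
Scenario 2 switches at an iteration with $(k-1)p\le b/(1-p)<\frac12-p$. Through that iteration, the other two scenarios remain above the cutoff. The cutoff then drops to $-\frac12$, the multipliers freeze, and PH stops at the optimum $0$. Nevertheless, every bound it generates satisfies
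$$\phi(\omega^k)\le(1-2p)w_1^k+pw_2^k\le-b+2p.$$
Even the best bound can thus lose almost $\rho D^2/2$. A similar pattern is reported for SSLP-5-25-50 in [4, Table 3], where FW-PH closes the gap while PH terminates with bound gaps between $0.30\%$ and $9.48\%$.

**Example 3 (long cycles).** Take $n=2m$ binary variables $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$, and put $\alpha_0=1$. Two equally likely scenarios have the costs
$$\sum_j|\alpha_j-\beta_j|\qquad\text{and}\qquad\sum_j|\alpha_j+\beta_j-\alpha_{j-1}|,$$
modeled by bounded continuous recourse variables. By convexity, zero cost in (2) requires $\alpha_j=\beta_j=2^{-j}$ for all $j$.

This point is a mixture of binary points with $\alpha=\beta$, which cost nothing in scenario 1. It is also a mixture of zero-cost points of scenario 2: give weight $2^{-j}$ to the point whose nonzero entries are $\alpha_1,\dots,\alpha_{j-1},\beta_j$, and weight $2^{-m}$ to the point with $\alpha=\mathbf 1$ and $\beta=0$. It is therefore the unique optimal first-stage solution of (2). For $\rho<\rho_0$ and a fixed tie-breaking rule, Propositions 1 and 2 show that PH enters a cycle on which $\alpha_m$ has average $2^{-m}$. The period is thus a multiple of $2^{n/2}$.

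**Example 4 (general integers).** Part 3 of Proposition 3 fails for general integer variables. Take zero costs, probabilities $(\frac79,\frac29)$, and
$$K_1=\{x\in\{-1,0,1\}^3:\mathbf 1^\top x=0\},\qquad K_2=\{0\}.$$
The origin is the only feasible point of both (1) and (2). Identify the plane of $K_1$ with $\mathbb C$ by a similarity, so that $K_1$ consists of $0$ and the sixth roots of unity, and put $w^k=-9\omega_1^k/\rho$. Then $x_1^k$ is the point of $K_1$ nearest to $(7x_1^{k-1}+w^k)/9$, and $w^{k+1}=w^k-2x_1^k$.

Start from $w^0=8+2\sqrt3\,i$, which gives $x_1^0=1$. For $k=1,\dots,5$, the point to be rounded is $(15-2k+2\sqrt3\,i)/9$. Hence $x_1^1=\dots=x_1^4=1$ and $x_1^5=e^{i\pi/3}$, and
$$(x_1^5,w^6)=e^{i\pi/3}(x_1^3,w^4).$$
By rotational symmetry, PH circles the solution with period $12$, for every $\rho>0$.

**Example 5 (large penalties).** Stopping at a large penalty says nothing about optimality. Let $\operatorname{Proj}_x(K_s)=\{0,1\}^n$ for all $s$, let the costs be arbitrary, and take $\omega^0=0$. Assume that no $z_i^0$ equals $\frac14$, $\frac12$ or $\frac34$. For large $\rho$, in each of the steps below, $x_{s,i}^k=1$ exactly when $\frac12-z_i^{k-1}+\omega_{s,i}^k/\rho<0$. At $k=1$ this quantity is $\frac12-2z_i^0+x_{s,i}^0$.

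If $z_i^0<\frac14$, all scenarios choose $0$ and keep it. If $z_i^0>\frac34$, all choose $1$ and keep it. Otherwise every scenario reverses its initial choice, which gives $z_i^1=1-z_i^0$ and $\omega_{s,i}^2=0$. All scenarios then round $z_i^1$ and keep the result. Thus PH stops by iteration 3, with
$$x_i=1\quad\text{if and only if}\quad z_i^0\in(\tfrac14,\tfrac12)\cup(\tfrac34,1].$$
In each coordinate where the initial majority is below three quarters, PH returns the minority's choice.

## 5 Conclusions and future work

Below a positive penalty threshold, PH applied directly to an SMIP solves the convexified problem through its time averages. Binary variables that the convexified problem leaves fractional keep changing, and those that it fixes eventually settle. For a binary first stage and $\rho<2|\kappa|$, failure to stop is equivalent to the presence of a duality gap.

These results also clarify what FW-PH adds. Inner approximations are not needed to compute $\zeta^{LD}$ in the limit. However, $f(\bar v^N)$ is not a certified lower bound at finite $N$, and the certified bounds of PH can lose almost $\rho D^2/2$ at a fixed penalty. FW-PH gives certified bounds that converge for every fixed penalty.

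Several questions remain. The threshold $\rho_0$ is sufficient but may be conservative, and we do not know how to estimate it cheaply during a run. It would be useful to have an exactness threshold that, like the margin $\kappa$, does not deteriorate merely because there are many scenarios. Finally, we have not tested numerically how large the range of exact penalties is on standard instances.
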